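# The exact bracketing condition for the uniform CLT under Ibragimov's ρ-mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strictly stationary sequences with $\sum_l\rho(2^l)<\infty$. We prove the uniform central limit theorem for every class of functions whose $L^2$ bracketing numbers satisfy $N_{[\,]}(2^{-k})\le (Ak^2\log k)^k$ for some $A$. No moment beyond the second is required. The condition is exact in the worst case: any nondecreasing bound that violates it admits a counterexample. For the rates $\rho(n)=o((\log n)^{-s})$, $s>1$, the same holds with $k^{2s}$ in place of $k^2$. Under $\sum_l\rho(2^l)<\infty$ alone, and without stationarity, we also obtain Hoffmann-Jørgensen's inequality, Rosenthal's inequality of every order $p\ge2$, and a sharp substitute for Bernstein's inequality.

*MSC:* 60F17; 60F05; 60E15

*Keywords:* Bracketing; Empirical processes; Maximal correlation; Rosenthal inequality; Stochastic equicontinuity

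## 1. Introduction

Consider a strictly stationary sequence $(X_i)_{i\in\mathbb Z}$ with marginal law $P$ on a measurable space, and a class $\mathcal F$ of real functions in $L^2(P)$. The empirical process is
$$Z_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-Pf\big),\qquad f\in\mathcal F .$$
We call $\mathcal F$ a *Donsker class* for $(X_i)$ when $Z_n$ converges in law in $\ell^\infty(\mathcal F)$ to a tight Gaussian process. If $\mathcal F$ is totally bounded in $L^2(P)$, two properties are enough [15, Section 1.5]:

(i) the finite dimensional distributions of $Z_n$ have Gaussian limits;

(ii) for every $\varepsilon>0$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P^*\Big(\sup_{\|f-g\|_2\le\delta}|Z_n(f-g)|>\varepsilon\Big)=0 .$$

Let $\rho(n)$ be the supremum, over $j$, of the maximal correlation between $\sigma(X_i,i\le j)$ and $\sigma(X_i,i\ge j+n)$. Ibragimov [8] proved that under
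$$R:=\sum_{l\ge0}\rho(2^l)<\infty \tag{1}$$
the variable $Z_n(f)$ has a centered, possibly degenerate, normal limit for every $f\in L^2(P)$. This rate is essentially optimal (see [3]). Thus (1) gives (i), and the question is which classes satisfy (ii).

For independent observations, Ossiander [10] showed that
$$\int_0^1\sqrt{\log N_{[\,]}(\varepsilon,\|\cdot\|_2,\mathcal F)}\,d\varepsilon<\infty$$
is sufficient. Conditions of nearly the same strength are known under absolute regularity (Doukhan, Massart and Rio [6]) and under geometric strong mixing (Dedecker, Kroll, Merlevède and Wendler [5]). Andrews and Pollard [1] treated polynomial strong mixing. None of these results covers (1), which allows a logarithmic rate and does not imply absolute regularity.

Under (1), Shao and Yu [13] studied the empirical distribution function. For general classes, the best result we know is Corollary 2 of Ben Hariz [2]; it is also the one quoted in [5]. It assumes that, for some $\delta,\eta>0$, the class has an envelope in $L^{2+\delta}$ and
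$$\int_0^1N_{[\,]}^{\eta}(\varepsilon,\|\cdot\|_2,\mathcal F)\,d\varepsilon<\infty .$$
The method of [2] derives (ii) from a Rosenthal inequality. For ρ-mixing sequences it uses the bound of Shao [12],
$$\mathbb E|Z_n(f)|^p\le K\|f\|_2^p+Kn^{1-p/2}\exp\Big(K\sum_{l\le\log_2 n}\rho^{2/p}(2^l)\Big)\|f\|_p^p, \tag{2}$$
whose exponential factor can be unbounded under (1).

We determine exactly which bounds on the bracketing numbers guarantee the uniform CLT under Ibragimov's two assumptions, finite variance and (1). The answer is $N_{[\,]}(\varepsilon)\le\varepsilon^{-d(\varepsilon)}$ with
$$d(\varepsilon)=2\log_2\log(1/\varepsilon)+\log_2\log\log(1/\varepsilon)+O(1).$$
We also show that the exponential factor in (2) can be deleted. Both facts come from one inequality, Lemma 2 below, on the number of disjoint time intervals in which prescribed events occur.

Section 2 states the theorems, Section 3 gives applications, and Section 4 contains the proofs.

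## 2. Main results

**Definition 1.** For real functions $u\le v$ in $L^2(P)$, the bracket $[u,v]$ consists of the functions lying between $u$ and $v$ everywhere. We write $N_{[\,]}(\varepsilon,\|\cdot\|,\mathcal F)$ for the least number of brackets with $\|v-u\|\le\varepsilon$ that cover $\mathcal F$.

For $s\ge1$ we use one hypothesis on the sequence and one on the class.

**M(s).** If $s=1$, condition (1) holds. If $s>1$, then $\rho(n)=o((\log n)^{-s})$.

**B(s).** There is $A\ge1$ such that
$$N_{[\,]}(2^{-k},\|\cdot\|_2,\mathcal F)\le (Ak^{2s}\log k)^k\qquad\text{for all }k\ge2 .$$

**Theorem 1.** *Let $s\ge1$. If the strictly stationary sequence $(X_i)$ satisfies M(s) and $\mathcal F$ satisfies B(s), then (ii) holds and $\mathcal F$ is a Donsker class for $(X_i)$.*

The next theorem shows that B(s) cannot be relaxed, even for bounded classes and uniform brackets.

**Theorem 2.** *Let $s\ge1$, and let $N_k\ge1$ be a nondecreasing sequence with*
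$$\limsup_{k\to\infty}\frac{N_k^{1/k}}{k^{2s}\log k}=\infty .$$
*There exist a strictly stationary real sequence satisfying M(s) and a countable class $\mathcal F$ of $[0,1]$-valued functions such that $N_{[\,]}(2^{-k},\|\cdot\|_\infty,\mathcal F)\le N_k$ for all $k\ge1$, while $\sup_{\mathcal F}|Z_n(f)|\to\infty$ in probability along a subsequence.*

Together, the two theorems characterize the bounds that are sufficient for all sequences satisfying M(s). A particular larger class may of course still be Donsker.

The remaining theorems do not assume stationarity. Let $Y_i$ be a measurable function of $X_i$, $1\le i\le n$. For an interval $I$ of integers put
$$S_I=\sum_{i\in I}Y_i,\qquad M=\max_{I\subset[1,n]}\|S_I\|.$$

**Theorem 3.** *Assume (1) and let $p\ge1$. There are $K,\kappa>0$, depending only on $p$ and $R$, with the following properties. If the $Y_i$ take values in a separable Banach space and $\mathbb P(M>t_0)\le\kappa$, then*
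$$\mathbb EM^p\le K\big(t_0^p+\mathbb E\max_i\|Y_i\|^p\big). \tag{3}$$
*If the $Y_i$ are real and centered and $p\ge2$, then*
$$\mathbb EM^p\le K\Big(\Big(\sum_i\mathbb EY_i^2\Big)^{p/2}+\sum_i\mathbb E|Y_i|^p\Big). \tag{4}$$

For independent variables, (3) is due to Hoffmann-Jørgensen [7]. Peligrad [11] adapted his argument to φ-mixing, where conditional probabilities given the past are controlled uniformly. That control is not available here. Shao's theorem gives (4) for identically distributed variables when $\sum_l\rho^{2/p}(2^l)<\infty$.

To state the tail bound, put
$$\Psi(z)=\sum_{l\ge0}\log\big(1+z\rho(2^l)\big),\qquad z_p=2^p/\sqrt p .$$

**Theorem 4.** *Assume (1). Let the $Y_i$ be real and centered, with $|Y_i|\le b$ and $\sum_i\mathbb EY_i^2\le V$. Let $x>0$, and suppose that $T:=\min(x^2/V,\,x/b)\ge4$. Then, for all $p\ge1$,*
$$\mathbb P(M>x)\le \exp\big(Cp^2+C\Psi(z_p)\big)\,T^{2-p}, \tag{5}$$
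*where $C$ depends only on $R$. In particular, with $J=\log_2T$,*
$$\mathbb P(M>x)\le\Big(\frac{C}{J\sqrt{\log J}}\Big)^{J}. \tag{6}$$
*For every integer $J\ge2$ there is a stationary example, with $R\le1$ and $T=2^J$, in which the reverse of (6) holds with a positive absolute constant in place of $C$.*

**Remark.** For independent variables, Bernstein's inequality gives the bound $Ce^{-cT}$. Under (1), the worst tail decays only slightly faster than every power of $T$.

## 3. Examples of application

In this section $(X_i)$ is strictly stationary and satisfies (1).

### 3.1. Classes with polynomial bracketing numbers

Such classes satisfy B(1), so Theorem 1 removes the $L^{2+\delta}$ assumption from [2, Corollary 2]. The standard parametric example is the following.

**Corollary 1.** *Let $\Theta\subset\mathbb R^d$ be bounded. Suppose that $f_\theta\in L^2(P)$ and $|f_\theta-f_{\theta'}|\le|\theta-\theta'|\,G$ for some $G\in L^2(P)$. Then $\{f_\theta:\theta\in\Theta\}$ is a Donsker class.*

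Inequality (4) also shows that the hypothesis H$(p,X)$ of [2] holds under (1) for every $p\ge2$, with the ordinary $L^2$ norm.

### 3.2. Weighted empirical distribution function

**Corollary 2.** *Let $X_0$ be uniform on $(0,1]$, and let $F_n$ be the empirical distribution function. If $w\ge0$ is nonincreasing and $\int_0^1w^2<\infty$, then $w(t)\sqrt n\,(F_n(t)-t)$ converges in law in $\ell^\infty((0,1])$ to a tight Gaussian process.*

Weighted empirical processes of ρ-mixing sequences were studied in [13]. Corollary 2 of [2] would require $w\in L^{2+\delta}$.

## 4. Proof of main results

We write $\rho_l=\rho(2^l)$ and $R_L=\sum_{l\ge L}\rho_l$. The constant $C$ may change from line to line. The proof of Theorem 1 uses (5), which is established independently in Sections 4.3–4.5.

### 4.1. Proof of Theorem 1

Hypothesis M(s) implies (1), so (i) follows from Ibragimov's theorem and the Cramér–Wold device. By B(s), the class is totally bounded and has an envelope $F\in L^2(P)$. It remains to prove (ii).

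First, M(s) implies
$$\Psi(z)=o(z^{1/s}),\qquad z\to\infty. \tag{7}$$
For $s=1$ this is dominated convergence. For $s>1$ and any $\eta>0$ we have
$$\Psi(z)\le O(\log z)+\int_0^\infty\log(1+\eta zx^{-s})\,dx=O(\log z)+C_s(\eta z)^{1/s}.$$

**Choice of the chain.** We truncate at a different height at each level, as in [10]. We cannot intersect brackets of different levels, because even squaring their number would lose the result. Instead we choose the approximations by exponential clocks, a device familiar from random partitions of metric spaces (compare [9]).

Let $\mathcal B_k$ be a minimal cover of $\mathcal F$ by $2^{-k}$-brackets, and let $N_k=|\mathcal B_k|$. Fix $f_B\in\mathcal F\cap B$ for each bracket $B$. For $f\in\mathcal F$, fix $B_k(f)\in\mathcal B_k$ containing $f$, and put $f_k=f_{B_k(f)}$.

On an auxiliary space with probability $\mathbb P'$, take independent standard exponential variables $e_{k,B}$. For $g\in\mathcal F$ let $\pi_kg=f_B$, where $B\in\mathcal B_k$ minimizes $e_{k,B}/w_B(g)$ and
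$$w_B(g)=\exp\big(-2^kk^{-2}\|g-f_B\|_2\big).$$
The bracket $B$ is selected with probability proportional to $w_B(g)$, and $B_k(g)$ has weight at least $e^{-1}$. With $\varepsilon_k=k^52^{-k}$, this gives
$$\mathbb P'(\|g-\pi_kg\|_2>\varepsilon_k)\le N_ke^{1-k^3}. \tag{8}$$
Put $\theta=2^kk^{-2}\|g-h\|_2$. The functions $g$ and $h$ both select $B$ with probability
$$\Big(\sum_{B'}\max\Big\{\frac{w_{B'}(g)}{w_B(g)},\frac{w_{B'}(h)}{w_B(h)}\Big\}\Big)^{-1}\ge e^{-2\theta}\frac{w_B(g)}{\sum_{B'}w_{B'}(g)} .$$
Summing over $B$, we get
$$\mathbb P'(\pi_kg\ne\pi_kh)\le2^{k+1}k^{-2}\|g-h\|_2. \tag{9}$$

Fix a large $k_0$. Call $f$ *stable* if, for all $k\ge k_0$,
$$\|f-\pi_kf\|_2\le\varepsilon_k\qquad\text{and}\qquad\pi_kf=\pi_kf_k=\pi_kf_{k+1}.$$
By (8) and (9), a given $f$ fails to be stable with probability at most $\sum_{k\ge k_0}(3k^{-2}+N_ke^{1-k^3})$. Hence, if $k_0$ is large and $\|f-g\|_2\le2^{-k_0}$,
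$$\mathbb P'\big(f\text{ and }g\text{ are stable and }\pi_{k_0}f=\pi_{k_0}g\big)\ge\tfrac12. \tag{10}$$

**Control of the links.** Put $b_k=\sqrt n\,k^2\varepsilon_k^2$, so that $b_k\le b_{k-1}\le4b_k$ for $k>k_0$. For $k>k_0$ and $B=[u,v]\in\mathcal B_k$, define
$$D_B=v-u+|f_B-\pi_{k-1}f_B|+|f_B-\pi_kf_B|,$$
$$g_B^\pm=(\pi_kf_B-\pi_{k-1}f_B)\mathbf 1\{D_B\le b_k\}\pm5b_k\mathbf 1\{D_B>b_k\}.$$
Call $B$ *admissible* if $\|D_B\|_2\le6\varepsilon_k$. In that case
$$\|g_B^\pm\|_\infty\le5b_k,\qquad\|g_B^\pm\|_2\le30\varepsilon_k,\qquad\sqrt n\,P(g_B^+-g_B^-)\le360k^{-2}. \tag{11}$$

With the clocks fixed and $B$ admissible, apply (5) to $g_B^\pm(X_i)-Pg_B^\pm$. Take $x=\sqrt n\,k^{-2}$, $V=900n\varepsilon_k^2$ and $b=10b_k$, so that $T=4^kk^{-14}/900$. Define $p$ by $4^p=64Ak^{2s}\log k$. Then $p\asymp\log k$ and $z_p=O(k^s)$, so $\Psi(z_p)=o(k)$ by (7). For large $k$, uniformly in $n$,
$$\mathbb P\big(|Z_n(g_B^\pm)|>k^{-2}\big)\le e^{o(k)}16^k\,4^{-kp}\le2^{-k}/N_k .$$
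Let $\Gamma$ be the event that $|Z_n(g_B^\pm)|>k^{-2}$ for some $k>k_0$, some admissible $B\in\mathcal B_k$ and some sign. Then $(\mathbb P\otimes\mathbb P')(\Gamma)\le2^{1-k_0}$. By Fubini's theorem and Markov's inequality, $\mathbb P'(\Gamma)<1/2$ for all samples outside a measurable set of probability at most $2^{2-k_0}$.

**End of the proof.** Fix a sample outside that set, and let $\|f-g\|_2\le2^{-k_0}$. We can choose the clocks so that the event in (10) occurs and $\Gamma$ does not.

Write $[y]_b=\max(-b,\min(y,b))$. Since $b_k\to0$, we have the uniformly convergent expansion
$$[f-\pi_{k_0}f]_{b_{k_0}}=\sum_{k>k_0}\varphi_k,\qquad\varphi_k=[f-\pi_{k-1}f]_{b_{k-1}}-[f-\pi_kf]_{b_k}.$$
Let $B=B_k(f)$. By stability, $B$ is admissible and $\pi_jf=\pi_jf_B$ for $j=k-1,k$. For these $j$ we have $|f-\pi_jf|\le D_B$, so no truncation takes place on $\{D_B\le b_k\}$. Elsewhere $|\varphi_k|\le5b_k$. Thus $g_B^-\le\varphi_k\le g_B^+$, and (11) gives $|Z_n(\varphi_k)|\le361k^{-2}$.

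The difference between $f-\pi_{k_0}f$ and its truncation is bounded in modulus by $H=2F\mathbf 1\{2F>b_{k_0}\}$. The same argument applies to $g$, and $\pi_{k_0}f=\pi_{k_0}g$. Therefore
$$|Z_n(f-g)|\le\frac{722}{k_0}+\frac2{\sqrt n}\sum_{i=1}^n\big(H(X_i)+PH\big).$$
The right side depends neither on $f,g$ nor on the clocks. Its last term has mean $4\sqrt n\,PH$. This tends to zero because $F\in L^2(P)$ and $b_{k_0}$ is a fixed multiple of $\sqrt n$. Letting $n\to\infty$ and then $k_0\to\infty$ proves (ii). ∎

### 4.2. Proof of Theorem 2

We use the theorem of Csáki and Fischer [4] (see also [3]). If the σ-fields $\mathcal A_j\vee\mathcal B_j$, $j\ge1$, are independent, then the maximal correlation of $\bigvee_j\mathcal A_j$ and $\bigvee_j\mathcal B_j$ is the supremum of those of the pairs $(\mathcal A_j,\mathcal B_j)$.

**Lemma 1.** *For every real $p\ge2$ and integer $n\ge2$, there is a strictly stationary $\{0,1\}$-valued sequence $(\xi_i)$ with*
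$$\rho(1)\le C\sqrt p\,2^{-p},\qquad\rho(n)=0,\qquad\mathbb P(\xi_0=0)\ge e^{-2},$$
$$\mathbb P(\xi_1=\dots=\xi_n=1)\ge1-\exp(-n^{-p-1}).$$
*The constant $C$ is absolute.*

*Proof.* Let $\lambda_r=r^{-p-1}$ for $1\le r\le n$, and $\lambda_r=0$ otherwise. Independently for each interval of $r$ integers, place a Poisson$(\lambda_r)$ number of copies of that interval. Put $\xi_i=1$ if $i$ is covered, and $\xi_i=0$ otherwise. Since $\sum r\lambda_r\le2$, only the bound on $\rho(1)$ needs an argument.

For $a,b\ge0$, let $\Pi_{a,b}$ be the number of copies of $[1-a,b]$. For $1\le a,b\le n$ put
$$U_a=\sum_{b\ge0}\Pi_{a,b},\qquad U'_b=\sum_{a\ge0}\Pi_{a,b},\qquad\mu_a=\sum_{r\ge a}\lambda_r,\qquad K_{ab}=\frac{\lambda_{a+b}}{\sqrt{\mu_a\mu_b}} .$$
The past $(\xi_i)_{i\le0}$ is a function of $U$ and of the intervals inside $(-\infty,-1]$. The future $(\xi_i)_{i\ge1}$ is a function of $U'$ and of the intervals inside $[2,\infty)$. So $\rho(1)$ is at most the maximal correlation of $U$ and $U'$.

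We bound this correlation through the Fock space representation of Poisson variables. For $x\in\mathbb R^n$ put
$$e(x)=\prod_a(1+x_a/\sqrt{\mu_a})^{U_a}e^{-x_a\sqrt{\mu_a}},$$
and define $e'(x)$ in the same way from $U'$. These variables span dense subspaces of $L^2(\sigma(U))$ and $L^2(\sigma(U'))$. The Poisson generating function gives
$$\mathbb E\,e(x)e(y)=\mathbb E\,e'(x)e'(y)=e^{\langle x,y\rangle},\qquad\mathbb E\,e(x)e'(y)=e^{\langle x,Ky\rangle}.$$
For finite sums $G=\sum c_ie(x_i)$ and $G'=\sum c'_je'(y_j)$, set $G_d=\sum c_ix_i^{\otimes d}$ and $G'_d=\sum c'_jy_j^{\otimes d}$. Then
$$\operatorname{Var}G=\sum_{d\ge1}\frac{|G_d|^2}{d!},\qquad\operatorname{Cov}(G,G')=\sum_{d\ge1}\frac{\langle G_d,K^{\otimes d}G'_d\rangle}{d!}.$$
It follows that $\rho(1)\le\|K\|$ when $\|K\|\le1$. The same bound is trivial otherwise.

To estimate $\|K\|$, suppose $a+b\le n$ and put $m=\min(a,b)$. The terms with $a\le r\le a+m/p$ give $\mu_a\ge\frac14\max(1,m/p)\,a^{-p-1}$, and likewise for $\mu_b$. Since $1/m\le(a+b)/(ab)$,
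$$K_{ab}\sqrt{a/b}\le4\min(a,p)\,a^{-1}h(b/a),\qquad h(x)=x^{p/2-1}(1+x)^{-p}.$$
The function $h$ is unimodal and at most $2^{2-p}$. Its integral over $(0,\infty)$ is $\mathrm B(p/2,p/2)\le C2^{-p}/\sqrt p$. Hence
$$\sum_bK_{ab}\sqrt{a/b}\le C\min(a,p)\,2^{-p}\big(p^{-1/2}+a^{-1}\big)\le C\sqrt p\,2^{-p}.$$
As $K$ is symmetric, Schur's test completes the proof. ∎

**End of the proof.** Choose increasing integers $k_j\ge2^j$ with $N_{k_j}\ge(8^jk_j^{2s}\log k_j)^{k_j}$. Put
$$n_j=k_j4^{k_j},\qquad2^{p_j}=2^jk_j^s\sqrt{\log k_j},\qquad m_j=\lceil n_j^{p_j+2}\rceil .$$
Then $p_j\le C\log k_j$ and $m_j\le(C4^jk_j^{2s}\log k_j)^{k_j}$, where $C$ depends only on $s$. So there is $j_0$ such that, for $j\ge j_0$, we have $p_j\ge2$ and
$$1+m_{j_0}+\dots+m_j\le N_{k_j}. \tag{12}$$

For each $j\ge j_0$, take $m_j$ copies $\xi^{j,m}$ of the sequence of Lemma 1 with parameters $(p_j,n_j)$. Take all these sequences independent. Let $X_i=(\xi_i^{j,m})_{j,m}$. This is a point of a Cantor space, which we embed in $\mathbb R$.

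Since $\log_2n_j\le3k_j$, the Csáki–Fischer theorem gives
$$\rho_l\le C\sup\{2^{-j}k_j^{-s}:3k_j>l\}.$$
Thus $\sum_l\rho_l<\infty$ and $l^s\rho_l\to0$, so M(s) holds.

Let $\mathcal F$ consist of the functions $2^{-k_j}x^{j,m}$, where $x^{j,m}$ is the coordinate indexed by $(j,m)$. Those with $k_j\ge k$ all lie in the bracket $[0,2^{-k}]$. Cover each of the others by its own bracket. By (12) and monotonicity, at most $N_k$ brackets are used.

Finally, with probability at least $1-e^{-n_j}$, one of the sequences $\xi^{j,m}$ equals $1$ throughout $[1,n_j]$. On that event
$$\sup_{\mathcal F}Z_{n_j}(f)\ge e^{-2}2^{-k_j}\sqrt{n_j}=e^{-2}\sqrt{k_j}. \qquad∎$$

### 4.3. Proof of Theorem 3

From now on $C$ depends only on $R$.

**A partition of pairs of times.** Let $\mathcal D_l$ be the family of intervals $I_{l,u}=[u2^l,(u+1)2^l)\cap\mathbb Z$. Let $\mathcal W_l$ be the family of rectangles $I_{l,u}\times I_{l,v}$ with
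$$v-u\ge2,\qquad\lfloor v/2\rfloor-\lfloor u/2\rfloor\le1 .$$
The rectangles of all levels $l\ge0$ partition $\{(i,i'):i'-i\ge2\}$. Indeed, $(i,i')$ belongs to the last level at which its two dyadic indices differ by at least $2$. In $\mathcal W_l$ we have $v-u\in\{2,3\}$, and hence $2^l<i'-i<2^{l+2}$.

Suppose $F_I$ depends on $(X_i)_{i\le\max I}$ and $G_I$ on $(X_i)_{i\ge\min I}$. Each interval appears at most twice as a first factor and at most twice as a second factor. The Cauchy–Schwarz inequality therefore gives
$$\sum_{I\times I'\in\mathcal W_l}|\operatorname{Cov}(F_I,G_{I'})|\le2\rho_l\Big(\sum_{I\in\mathcal D_l}\mathbb EF_I^2\Big)^{1/2}\Big(\sum_{I\in\mathcal D_l}\mathbb EG_I^2\Big)^{1/2}. \tag{13}$$

**Disjoint occurrences.** Suppose each nonempty interval $I\subset[1,n]$ carries an event in $\sigma(X_i,i\in I)$. Call $I$ *marked* when its event occurs. Let $Q$ be the largest number of pairwise disjoint marked intervals.

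**Lemma 2.** *For every real $p\ge1$ and integer $L\ge0$,*
$$\mathbb E\Big[Q^p\big(\log_2(Q/p)-L-6\big)_+\Big]\le20z_p\,(2R_L+\mathbb EQ)\,\mathbb EQ^p .$$

*Proof.* Define $Q_{\le i}$ and $Q_{\ge i}$ as $Q$, using only the intervals inside $(-\infty,i]$ and $[i,\infty)$, respectively. Each changes by at most one when $i$ increases by one. For $I=[u,v]$ put
$$F_I=\big(Q_{\le v}^p-Q_{\le u-1}^p\big)^{1/2},\qquad G_I=\big(Q_{\ge u}^p-Q_{\ge v+1}^p\big)^{1/2},$$
$$W=\sum_{l\ge L}\ \sum_{I\times I'\in\mathcal W_l}F_IG_{I'} .$$
We bound $W$ above in mean and below pathwise.

*Upper bound.* At each level, $\sum_IF_I^2=\sum_IG_I^2=Q^p$. By (13), the covariances contribute at most $2R_L\mathbb EQ^p$ to $\mathbb EW$.

The formulas $\alpha(I)=\mathbb E(Q_{\le v}-Q_{\le u-1})$ and $\beta(I)=\mathbb EF_I^2$ define measures on $\mathbb Z$, with masses $\mathbb EQ$ and $\mathbb EQ^p$. Since $\mathbb P(F_I>0)\le\alpha(I)$, we have $(\mathbb EF_I)^2\le\alpha(I)\beta(I)$. Define $\alpha',\beta'$ in the same way from $Q_{\ge i}$. Then
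$$\mathbb EF_I\,\mathbb EG_{I'}\le\tfrac12\big(\alpha(I)\beta'(I')+\beta(I)\alpha'(I')\big).$$
The rectangles are disjoint, so these terms sum to at most $\mathbb EQ\,\mathbb EQ^p$. Hence
$$\mathbb EW\le(2R_L+\mathbb EQ)\,\mathbb EQ^p. \tag{14}$$

*Lower bound.* Fix an outcome with $\ell:=\log_2(Q/p)-L-6>0$, and put $w=Q/(32p)>2$. For $1\le a,b\le Q$, let $\tau_a$ be the first $i$ with $Q_{\le i}=a$, and let $\sigma_b$ be the last $i$ with $Q_{\ge i}=Q+1-b$. Then
$$\sigma_a\le\tau_a<\sigma_{a+1}.$$
The first inequality follows from $Q_{\le i}+Q_{\ge i+1}\le Q$. For the second, split an optimal family after its $a$-th interval. In particular, $\tau_a<\sigma_b$ if and only if $a<b$. By convexity,
$$F_I^2\ge p\sum_{\tau_a\in I}(a-1)^{p-1},\qquad G_{I'}^2\ge p\sum_{\sigma_b\in I'}(Q-b)^{p-1}. \tag{15}$$

Call $(a,b)$ a *cut* if $|a-Q/2|\le Q/(4\sqrt p)$ and $b-a$ is a power of two in $[2^{L+1},w]$. There are at least $\ell Q/(4\sqrt p)$ cuts. For each cut, $\sigma_b-\tau_a\ge b-a\ge2^{L+1}$. So $(\tau_a,\sigma_b)$ lies in exactly one rectangle, of level at least $L$. Assign the cut to that rectangle.

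Consider a rectangle $I\times I'$ that receives a cut $(a_0,b_0)$, and put
$$A=\{a:\tau_a\in I,\ |a-a_0|\le w\},\qquad B=\{b:\sigma_b\in I',\ |b-a_0|\le2w\}.$$
These are intervals of integers with $\max A<\min B$. Every cut $(a,b)$ assigned to this rectangle lies in $A\times B$, because $a<b_0$, $a_0<b$, and both $b-a$ and $b_0-a_0$ are at most $w$.

Let $x\le y$ be the two numbers $|A|,|B|$. A given difference $g=b-a$ occurs at most $\min(x,g)$ times in $A\times B$. Among the powers of two:

- those with $g\le x$ account for at most $2x$ pairs;
- at most $2+\log_2(y/x)$ lie in $(x,2y]$;
- at most one exceeds $2y$ and belongs to $B-A$, whose diameter is less than $2y$.

So the rectangle receives at most
$$x\big(5+\log_2(y/x)\big)\le5\sqrt{|A||B|} \tag{16}$$
cuts.

Put $\gamma=1-1/(4p)$. For $a\in A$ and $b\in B$ we have $a-1\ge\gamma a_0$ and $Q-b\ge\gamma(Q-a_0)$. Also $a_0(Q-a_0)\ge\gamma Q^2/4$. Since $\gamma^{3p/2}\ge1/2$, (15) gives
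$$F_IG_{I'}\ge\tfrac p2\,(Q/2)^{p-1}\sqrt{|A||B|}.$$
Using (16) and summing over the rectangles, we obtain
$$W\ge\frac p{10}\Big(\frac Q2\Big)^{p-1}\frac{\ell Q}{4\sqrt p}=\frac{\ell\,Q^p}{20z_p}.$$
Together with (14), this proves the lemma. ∎

**Lemma 3.** *There is $c\in(0,1)$, depending only on $R$, such that for $p\ge1$ the condition $\mathbb P(Q\ge1)\le c2^{-p}$ implies*
$$\mathbb EQ^p\le\Lambda_p\,\mathbb P(Q\ge1),\qquad\Lambda_p=(Cp)^pe^{C\Psi(z_p)}\ge1 .$$

*Proof.* Let $q=\mathbb P(Q\ge1)$, which we may assume positive. Put $G=2^{6+80(2R+1)}$ and $c=1/(4G)$.

If $\mathbb EQ\le1$, Lemma 2 with $p=1$ and $L=0$ gives $\mathbb E[Q;Q>G]\le\frac12\mathbb EQ$. Hence $\mathbb EQ\le2Gq$. The same implication holds for each $Q_{\le i}$. Moreover, $\mathbb EQ_{\le i}\le\mathbb EQ_{\le i-1}+q$ and $2Gq+q\le1$. Induction on $i$ therefore gives
$$\mathbb EQ\le2Gq\le2^{-p}.$$

For $1\le t\le p$, apply Lemma 2 with exponent $t$ and $L=\#\{l:z_t\rho_l>1\}$. Since $z_t\mathbb EQ\le1$ and $\rho_l$ is nonincreasing,
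$$\frac d{dt}\log_2\mathbb EQ^t=\frac{\mathbb E[Q^t\log_2Q]}{\mathbb EQ^t}\le\log_2p+26+L+40z_tR_L,$$
and
$$L+40z_tR_L\le80\sum_l\frac{z_t\rho_l}{1+z_t\rho_l}\le C\frac d{dt}\Psi(z_t).$$
The last step uses $z_t'/z_t\ge\log2-\frac12>0$. Integration over $[1,p]$ completes the proof. ∎

We also need a second moment estimate, proved in Section 4.5.

**Lemma 4.** *For real centered $Y_i$ and $t>0$, we have $\mathbb P(M>t)\le Ct^{-2}\sum_i\mathbb EY_i^2$.*

**End of the proof.** Let $Y^*=\max_i\|Y_i\|$. We may assume $\mathbb E(Y^*)^p<\infty$, so that $\mathbb EM^p<\infty$. Mark $I$ when $\|S_I\|>t$, and call the resulting count $Q_t$. Then $\{Q_t\ge1\}=\{M>t\}$.

Scan any interval from the left, and cut off a piece each time the norm of its sum exceeds $t$. Each piece has a sum of norm at most $t+Y^*$, so
$$M\le(Q_t+1)(t+Y^*). \tag{17}$$
Let $\kappa=c2^{-p-1}$. For $t\ge t_0$ and an integer $h\ge1$, (17) and Lemma 3 give
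$$\mathbb P(M>2ht)\le\mathbb P(Y^*>t)+\Lambda_{p+1}h^{-p-1}\,\mathbb P(M>t).$$
Integrating against $pt^{p-1}dt$ yields
$$(2h)^{-p}\,\mathbb EM^p\le t_0^p+\mathbb E(Y^*)^p+\Lambda_{p+1}h^{-p-1}\,\mathbb EM^p .$$
The choice $h=\lceil2^{p+1}\Lambda_{p+1}\rceil$ proves (3). Inequality (4) follows from (3) and Lemma 4. ∎

### 4.4. Proof of Theorem 4

We apply Lemma 3 twice, first inside blocks and then across them.

Let $m$ be an integer with $1\le m\le T$. Split $[1,n]$ into at most $m$ consecutive blocks, each with $\sum\mathbb EY_i^2\le V/m+b^2$. To do so, close a block as soon as this sum exceeds $V/m$. For a block $B$, put $M_B=\max_{I\subset B}|S_I|$.

By Lemma 4, the level
$$t=C2^{p/2}\big(\sqrt{V/m}+b\big)\ge b$$
satisfies $\mathbb P(M_B>t)\le c2^{-p}$. Let $u=\lceil(m\Lambda_p)^{1/p}\rceil$. Applying (17) and Lemma 3 inside $B$ gives
$$\mathbb P(M_B>2ut)\le\Lambda_pu^{-p}c2^{-p}\le c2^{-p}/m .$$

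Now mark $I$ when it lies in a single block and $|S_I|>2ut$. The corresponding count $Q$ satisfies $\mathbb P(Q\ge1)\le c2^{-p}$. Lemma 3 therefore gives $\mathbb P(Q\ge m)\le\Lambda_pm^{-p}$. On $\{Q<m\}$, summing (17) over the blocks shows that
$$M\le(Q+m)(2ut+b)\le6mut\le C_12^{p/2}(T\Lambda_p)^{1/p}\sqrt{m/T}\;x,$$
with $C_1=C_1(R)\ge1$. Here we used $\sqrt{mV}+mb\le2x\sqrt{m/T}$.

The right side is at most $x$ if
$$m\le m_*:=\frac{T}{C_1^2\,2^p(T\Lambda_p)^{2/p}} .$$
When $m_*\ge1$, the choice $m=\lfloor m_*\rfloor$ gives
$$\mathbb P(M>x)\le\Lambda_p(2/m_*)^p=\Lambda_p^3\,(2^{p+1}C_1^2)^p\,T^{2-p}.$$
When $m_*<1$, this bound is trivial. This proves (5).

For (6), take $2^p=J\sqrt{\log_2J}$. Then $z_p\le J$, so $\Psi(z_p)\le RJ$, and $p^2\le CJ$.

For the reverse bound, use Lemma 1 with $n=2^{J+6}$ and $2^p=AJ\sqrt{\log J}$. If the absolute constant $A$ is large enough, then $R\le(J+6)\rho(1)\le1$. Put $Y_i=\xi_i-\mathbb E\xi_i$, $V=n$, $b=1$ and $x=n/8$. Then $T=2^J$. Since $e^{-2}>1/8$,
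$$\mathbb P(M>x)\ge\tfrac12n^{-p-1}=\tfrac12\big(2AJ\sqrt{\log J}\big)^{-J-6}\ge\Big(\frac{c'}{J\sqrt{\log J}}\Big)^J$$
for an absolute constant $c'>0$. ∎

### 4.5. Other proofs

#### 4.5.1. Proof of Lemma 4

Put $Y_i=0$ outside $[1,n]$, $V=\sum_i\mathbb EY_i^2$ and $V_l=\sum_{I\in\mathcal D_l}\mathbb ES_I^2$. We begin with a variance bound of the type found by Utev [14]. Expand the squares in $V_m$. The pairs at distance at most one contribute at most $3V$. The remaining pairs are grouped into rectangles of level less than $m$. By (13),
$$V_m\le3V+4\sum_{l<m}\rho_lV_l .$$
Hence $V_m\le3e^{4R}V$ for all $m$. In particular, $\mathbb ES_{[1,n]}^2\le CV$.

Let $\tau$ be the first $k$ with $S_{[1,k]}>t$, and let $q=\mathbb P(\tau<\infty)$. Then
$$tq\le\mathbb E[S_{[1,n]};\tau<\infty]-\sum_i\mathbb E[Y_{i+1};\tau=i]-\sum_{l\ge0}\sum_{I\times I'\in\mathcal W_l}\mathbb E[S_{I'};\tau\in I].$$
The first two terms are at most $C\sqrt{qV}$ in modulus, by the Cauchy–Schwarz inequality. So is the third, by (13) with $F_I=\mathbf 1\{\tau\in I\}$ and $G_I=S_I$. Thus $q\le CV/t^2$. Apply the same bound to $(-Y_i)$, and use $M\le2\max_k|S_{[1,k]}|$. ∎

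#### 4.5.2. Proof of Corollary 1

As $\theta$ runs over an $\varepsilon$-net of $\Theta$, the brackets $[f_\theta-\varepsilon G,f_\theta+\varepsilon G]$ cover the class. Its bracketing numbers are therefore $O(\varepsilon^{-d})$, and Theorem 1 applies. ∎

#### 4.5.3. Proof of Corollary 2

We may assume $\int_0^1w^2\le1$. Put $f_t=w(t)\mathbf 1_{(0,t]}$. Choose $0=t_0<\dots<t_m=1$ with $m=O(\varepsilon^{-2})$ and $\int_{t_{i-1}}^{t_i}w^2\le\varepsilon^2$.

Let $t\in(t_{i-1},t_i]$. Then $0\le f_t\le w$ on $(t_{i-1},t_i]$, and $f_t=0$ to the right of $t_i$. If $i>1$, then on $(0,t_{i-1}]$ the function $f_t$ is a constant in $[0,t_{i-1}^{-1/2}]$. Enclose this constant between consecutive multiples of $\varepsilon t_{i-1}^{-1/2}$. This produces $O(\varepsilon^{-3})$ brackets of size at most $\sqrt2\,\varepsilon$, and Theorem 1 applies. ∎
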